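\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{The Rate of Nonlinear SGD Under Symmetric Heavy-tailed Noise Is Optimal Exactly from Dimension Twelve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noisy gradients are needed to find an $\epsilon$-stationary point of a smooth non-convex cost, when the dimension $d$ and the noise law are fixed. Under symmetric heavy-tailed noise, nonlinear stochastic gradient descent (SGD) needs $\tO(\epsilon^{-4})$ samples, as SGD does under bounded variance. The standard matching lower bound uses a dimension that grows with $1/\epsilon$ and noise tailored to the cost. We determine exactly in which dimensions the exponent four is optimal. First, for $d\ge12$ and every additive noise law of finite Fisher information, we prove that any randomized method needs $\Omega(\epsilon^{-4})$ samples. Second, for $d\le11$, we show that $\mathcal O(\epsilon^{-4+\eta})$ samples suffice with high probability, where $\eta>0$ is an absolute constant. This holds for symmetric noise \emph{without any moments}, and also for all unbiased noise of bounded variance. The critical dimension is therefore twelve, twice its value for an exact value-and-gradient oracle.
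\end{abstract}

\section{Introduction}

Many learning tasks ask for a solution of
\begin{equation}
\min_{x\in\R^d}\big\{f(x)\triangleq\E_\omega[\ell(x;\omega)]\big\},
\end{equation}
where $f$ is accessible only through noisy gradients. If $f$ is non-convex, the usual goal is an \emph{$\epsilon$-stationary point}, that is, a point with $\|\nabla f(x)\|\le\epsilon$. If the noise is heavy-tailed, the usual method is SGD with a bounded nonlinearity, such as sign, clipping or normalization.

Armacki et al.~\cite{A23} showed that, for symmetric noise, nonlinear SGD converges in high probability with an exponent that does not depend on the tails. Their rate was later improved to $\tO(t^{-1/2})$ for the squared gradient norm~\cite{A25}, which amounts to $\tO(\epsilon^{-4})$ samples. This is regarded as optimal because of the lower bound of Arjevani et al.~\cite{Arj}.

The two results, however, concern different problems. The guarantees in~\cite{A23,A25} are stated for a fixed dimension and noise model, with constants that depend on both. The hard instances in~\cite{Arj} have dimension polynomial in $1/\epsilon$, and their noise is asymmetric and designed together with the cost. This leaves open whether four is the right exponent in the setting where the guarantees are proved. We show that it is the right exponent if and only if $d\ge12$.

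\begin{table}[ht]
\centering\small
\caption{Number of queries needed to find an $\epsilon$-stationary point.}
\begin{tabular}{llll}
\toprule
Oracle & Work & Dimension & Complexity\\
\midrule
Exact value and gradient & \cite{HZ} & $d=2$ & $\widetilde\Theta(\epsilon^{-1})$\\
 & \cite{OP} & fixed & exponent $2$ iff $d\ge6$\\
\midrule
Gradient, tailored noise & \cite{Arj} & $\mathrm{poly}(1/\epsilon)$ & $\Omega(\epsilon^{-4})$\\
Gradient, symmetric noise & \cite{A23} & any & $\epsilon^{-8-o(1)}$\\
 & \cite{A25} & any & $\tO(\epsilon^{-4})$\\
\midrule
Gradient, finite Fisher information & This paper & $d\ge12$ & $\Omega(\epsilon^{-4})$\\
Gradient, symmetric or bounded variance & This paper & $d\le11$ & $\mathcal O(\epsilon^{-4+\eta})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature review.}
SGD has complexity $\mathcal O(\epsilon^{-4})$ under bounded variance~\cite{GL}. Under a bounded moment of lower order the exponent deteriorates, and clipping is the standard remedy~\cite{Zh,Ng,Sa}. The use of nonlinearities against symmetric noise goes back to Polyak and Tsypkin~\cite{PT}, and was developed in~\cite{Ja,A23,A25}. Puchkin et al.~\cite{Pu} exploit symmetry through medians, which we also use.

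For exact oracles, Carmon et al.~\cite{Ca} proved that gradient descent is optimal in high dimension. The fixed-dimensional problem was introduced by Vavasis~\cite{Va} and studied in~\cite{BM,CBS,HZ}. The works closest to ours are~\cite{GD7}, which proves that gradient descent is optimal for $d\ge7$, and Ou and Paudice~\cite{OP}, who show that its exponent is optimal exactly for $d\ge6$. Both concern exact oracles. With noisy gradients, the price of comparing two values of $f$ depends on their distance and on the accuracy required, and our results show that this moves the threshold.

Our proofs are self-contained, but use several known ideas. Hiding a valley along a random path follows~\cite{Va,BM}. Sampling before a local search is due to Aldous~\cite{Al}. Alternating cuts with descent is the ``cut and flow'' method of~\cite{BM}, and our order $\preceq$ is the reachability relation of~\cite{HZ}. Ou and Wang~\cite{OW} recover values on cuts by stochastic line integrals, for Polyak--\L ojasiewicz costs. Our random probes rest on the link between percolation and capacity~\cite{Ly}, and our enclosures are an online form of Frostman's lemma.

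\paragraph{Contributions.}
\begin{itemize}
\item For $d\ge12$ we prove an $\Omega(\epsilon^{-4})$ lower bound with no logarithmic loss. It holds for each fixed noise law of finite Fisher information, including Gaussian and Cauchy noise. In these dimensions, no choice of nonlinearity and no other algorithm improves the exponent of~\cite{A25}.
\item For $d\le11$ we prove that the exponent can be improved. The method measures sublevel sets by their Hausdorff content of codimension two, which governs the price of locating them with noisy gradients.
\item The two bounds leave no dimension undecided, and the threshold is the same for Gaussian and for symmetric heavy-tailed noise.
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{s:frame} describes the oracle framework. Section~\ref{s:main} states the results and derives them from four lemmas. Section~\ref{s:an} proves the real-variable statement behind the upper bound, and Section~\ref{s:con} concludes. The Appendix proves the lemmas.

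\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. The letter $C$ denotes absolute constants that may change from line to line. Decimal constants are exact.

\section{Proposed Framework}\label{s:frame}

At time $t$, a method chooses any point $x^{(t)}\in\R^d$, using its past observations and private randomness. It then observes
\[
g^{(t)}=\nabla f(x^{(t)})+z^{(t)} .
\]
After at most $n$ queries it outputs a point $\widehat x$. Function values are never observed, and computation and memory are unrestricted. Nonlinear SGD is the special case $x^{(t+1)}=x^{(t)}-\alpha_t\Psi(g^{(t)})$.

\begin{assump}\label{a:f}
The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assump}

For a given noise law and given $L,\Delta>0$, let $n_d(\epsilon)$ be the least $n$ for which some method achieves $\mathbb P(\|\nabla f(\widehat x)\|\le\epsilon)\ge1/2$ on every such $f$. The \emph{optimal exponent} is
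\[
\mathfrak e_d=\limsup_{\epsilon\to0}\frac{\log n_d(\epsilon)}{\log(1/\epsilon)} .
\]

\section{Main Results}\label{s:main}

Subsection~\ref{s:pre} gives the noise assumptions. Subsections~\ref{s:low} and~\ref{s:up} treat $d\ge12$ and $d\le11$, respectively.

\subsection{Preliminaries}\label{s:pre}

The first assumption is used for the upper bound and the second for the lower bound.

\begin{assump}\label{a:up}
Given the past, the law of $z^{(t)}$ depends only on $x^{(t)}$. Either (a) all these laws are symmetric and satisfy $\mathbb P(\|z\|\le\sigma)\ge3/4$, or (b) all have mean zero and satisfy $\E\|z\|^2\le\sigma^2$.
\end{assump}

\begin{assump}\label{a:low}
The noise vectors are i.i.d.\ with a density $p$, and for some $\varsigma>0$ the squared Hellinger distance between shifts satisfies
\[
1-\int\sqrt{p(z)p(z-u)}\,dz\le\|u\|^2/\varsigma^2\qquad\text{for all }u\in\R^d.
\]
\end{assump}

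\begin{remark}
Every i.i.d.\ symmetric noise satisfies Assumption~\ref{a:up}(a) for some $\sigma$. Assumption~\ref{a:low} holds with $\varsigma^2=8/\|I\|_{\rm op}$ whenever $p$ has a finite Fisher information matrix $I$.
\end{remark}

\begin{example}
Both assumptions hold for Gaussian, Student and Cauchy noise. They also hold for independent coordinates with density $\frac{\alpha-1}{2(1+|z|)^\alpha}$, the running example of~\cite{A23}.
\end{example}

\subsection{Dimension at Least Twelve}\label{s:low}

The hard cost has a valley of length $T$, which can be cut at $\Omega(T)$ places. For each cut $j$ there is a vector field $G_j$ that carries no information about the valley beyond the cut. The point of the next lemma is that one query gives only a bounded amount of information, \emph{summed over all cuts}.

\begin{lemma}\label{l:hard}
There are absolute constants $c_0,C_0>0$ with the following property. For every large $T$ there exist a random function $f(s,y)$ on $\R\times\R^{11}$, a random point $e\in\R^{11}$, and $N\ge c_0T$ triples $(\cG_j,G_j,\phi_j)$. Here $\cG_j$ is a $\sigma$-algebra, $G_j$ is a $\cG_j$-measurable vector field, $\phi_j$ is a deterministic function, and:
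\begin{enumerate}
\item $\nabla f$ is $C_0$-Lipschitz, $f(0)-\inf f\le2T$, and $\|\nabla f(s,y)\|>c_0$ whenever $\|y-e\|>1$;
\item $e$ is uniform on a cube of side $T^{0.83}/5$ and independent of each $\cG_j$;
\item $\E[\|\nabla f(x)-G_j(x)\|^2\mid\cG_j]\le\phi_j(x)$ and $\sum_j\phi_j(x)\le C_0$ for every $x\in\R^{12}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{t:low}
There is an absolute $c>0$ such that the following holds. Let $d\ge12$, let Assumption~\ref{a:low} hold, and let $\epsilon^2\le cL\Delta$. Then
\[
n_d(\epsilon)\ge c\,L\Delta\varsigma^2\epsilon^{-4}.
\]
\end{theorem}

\begin{remark}
The noise law is fixed in advance and may be known to the method. Only the cost is chosen adversarially.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Take $T=c_0^2L\Delta/(2C_0\epsilon^2)$ and use the cost $\frac{C_0\epsilon^2}{c_0^2L}f\big(\frac{c_0L}{C_0\epsilon}x\big)$, which ignores coordinates beyond the twelfth. It satisfies Assumption~\ref{a:f}. We work in the coordinates of $f$. There, success requires $\|\widehat y-e\|\le1$, and a shift $u$ of the gradient has squared Hellinger distance at most $\|u\|^2/S$, with $S=c_0^2\varsigma^2/\epsilon^2$.

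Consider a method with $n$ queries, and put $Z_j=\sum_t\phi_j(x^{(t)})$. Some $j$ has $\E Z_j\le C_0n/N$. Fix this $j$, and halt the method just before $Z_j$ would exceed $10C_0n/N$. By Markov's inequality, this lowers the success probability by at most $0.1$.

Let $\mathbb P$ be the joint law of the instance and the run of the halted method. Let $\mathbb P'$ be the same law when the oracle uses $G_j$ in place of $\nabla f$. Put $Y=S^{-1}\sum_t\|\nabla f(x^{(t)})-G_j(x^{(t)})\|^2$. Under $\mathbb P'$, the run is independent of the instance given $\cG_j$. Hence
\[
\mathbb P'(\text{success})\le CT^{-9},\qquad \E'Y\le10C_0n/(NS).
\]

Now stop both experiments just before $Y$ would exceed $1/200$. Given the instance, the squared Hellinger distances of the answers sum to at most $1/200$ along every path. By backward induction and $(1-a)(1-b)\ge1-a-b$, the two stopped laws have Hellinger affinity at least $1-1/200$. Their total variation distance is thus at most $0.1$. Applying this to the event ``stopped or successful'', we see that the original method succeeds with probability at most
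\[
0.2+CT^{-9}+2000\,C_0n/(NS).
\]
This is below $1/2$ unless $n\ge NS/(10^4C_0)$, which proves the claim.
\end{proof}

\subsection{Dimension at Most Eleven}\label{s:up}

By adding dummy coordinates, we may take $d=11$. We rescale so that $\nabla f$ is $\frac1{16}$-Lipschitz and the accuracy $\epsilon/2$ becomes $6$. Then $f(0)-\inf f\le T$ and $\sigma^2\le T$, for some $T=\Theta(\epsilon^{-2})$ that we may assume to be large.

The \emph{price} of a procedure is its number of queries divided by $T$. The symbol $\lesssim$ hides constants and powers of $\log T$, and ``w.h.p.'' means with probability $1-T^{-\omega(1)}$. Define
\[
F_x(y)=f(y)-f(x)+\|y-x\|,\qquad y\preceq x\iff F_x(y)\le0 .
\]
Since $F_x(u)\le F_x(y)+F_y(u)$, the relation $\preceq$ is transitive.

A \emph{descent step} estimates the gradient to within $1$, at price $\lesssim1$. If the estimate has norm at most $5$, the whole method stops successfully. Otherwise it moves a unit distance against the estimate, and every $F_x$ decreases at rate at least one along this segment. Descent steps alone solve the problem at price $\lesssim T$. Our goal is price $T^{1-\Omega(1)}$. All guarantees for procedures below hold w.h.p., unless a descent step has already stopped the method.

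We next describe the sublevel sets. Accuracies $h$ are rounded up to powers of $4$, and lengths $r$ to powers of $2$.
\begin{itemize}
\item An \emph{$h$-cell} is a closed dyadic cube of side $\sqrt h$.
\item The \emph{box} $B(x,r)$ is the block of $3^{11}$ dyadic cubes of side $r$ centered on one that contains $x$.
\item $A(x,h)$ is the union of the $h$-cells that meet $\{F_x\le h\}$. It increases with $h$, and $y\preceq x$ implies $A(y,h)\subset A(x,h)$.
\item The \emph{content} $\cH(A)$ is the infimum of $\sum_R\mathrm{side}(R)^9$ over covers of $A$ by dyadic cubes. Covers and intersections of unions of cells are understood up to Lebesgue-null sets.
\end{itemize}
The \emph{profile} of a point $y$ is
\[
k_y(\nu,\theta)=\log_T\cH\big(A(y,T^\theta)\cap B(y,T^\nu)\big).
\]
Our first lemma says that a region whose low part has small content can be crossed faster than by descent. Put
\[
\tau(\nu,\lambda)=\min\{6.3\lambda,\ \lambda+6.51\nu\}.
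\]

\begin{lemma}\label{l:cross}
Let $\frac23\lambda<\nu\le\lambda<\frac14$ and $t<\tau(\nu,\lambda)$. There is $\delta'>0$ such that the following holds. Let $D$ be a known union of $T^\lambda$-cells with $\cH(A(x,4T^\lambda)\cap D)\le T^t$. There is a \emph{crossing procedure} that can be called repeatedly, at any points $z$ with $B(z,T^\nu)\subset D$ that lie below $x$ and below its earlier outputs in the order $\preceq$. Each call returns $z'\preceq z$ with $f(z')\le f(z)-T^{\delta'}$. Calls that lower $f$ by a total of $G$ have total price $\lesssim T^\lambda+GT^{-\delta'}$.
\end{lemma}

Such regions are produced by \emph{rules}. A rule zooms in on a sublevel set through boxes of sides $T^{\nu_0}>\dots>T^{\nu_J}$. At level $j$, it looks for subsets of content $T^{p_{j+1}}$, pays $T^{c_j}$ per box, and keeps about $T^{e_j}$ smaller boxes from each.

\begin{definition}\label{d:rule}
A rule consists of an integer $J\ge0$ and rational numbers $\nu_j,\theta,p_j,c_j,e_j,\delta$ such that
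\[
\tfrac23\lambda<\nu_J<\dots<\nu_0=\lambda<\tfrac14,\qquad\lambda\le\theta<2\nu_J,
\]
and $\delta>0$, $e_j\ge0$, $c_j>2\delta$, $e_0+\dots+e_{j-1}+c_j<\lambda$ for all $j\le J$. Put $\bar k_j=k_y(\nu_j+2\delta,\theta+2\delta)$ and
\[
\pi_y(\nu)=\max\Big\{7\nu,\ \sup_{\nu\le\vartheta\le2\nu}\big[2\nu-2\vartheta+k_y(\nu+2\delta,\vartheta+2\delta)\big]\Big\}.
\]
The rule \emph{catches} $y$ if:
\begin{enumerate}
\item[(C1)] $p_j\le k_y(\nu_j,\theta)$ for $1\le j\le J$, and $p_{J+1}<\max\{k_y(\nu_J,\lambda),\tau(\nu_J,\lambda)\}$;
\item[(C2)] $\pi_y(\nu_j)-p_{j+1}+12\delta\le c_j$ for $0\le j\le J$;
\item[(C3)] $\bar k_j-p_{j+1}+\frac29(\bar k_j-9\nu_{j+1})_++\delta\le e_j$ for $0\le j<J$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:act}
A rule can be \emph{activated} at any $x\preceq0$, at price $\lesssim T^\lambda$. This yields a point $x'\preceq x$ and a union $D$ of $T^\lambda$-cells such that:
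\begin{enumerate}
\item $\cH(A(x',4T^\lambda)\cap D)\le T^{p_{J+1}}$;
\item $B(y,T^{\nu_J})\subset D$ for every caught point $y\preceq x$ with $f(y)\ge f(x)-T^{\lambda+\delta}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:cover}
There is a finite set of rules such that, for all large $T$, every point of every cost is caught by one of them.
\end{lemma}

\begin{theorem}\label{t:up}
There is an absolute $\eta>0$ such that the following holds. Let $d\le11$, and let Assumptions~\ref{a:f} and~\ref{a:up} hold. For all $\epsilon,\beta\in(0,1)$, some method outputs an $\epsilon$-stationary point with probability at least $1-\beta$, using at most
\[
C(L,\Delta,\sigma)\,\epsilon^{-4+\eta}\log^2(e/\beta)
\]
queries. The method depends only on $d,L,\Delta,\sigma,\epsilon,\beta$ and on which case of Assumption~\ref{a:up} holds.
\end{theorem}

\begin{remark}
Theorem~\ref{t:up} concerns oracle complexity. The method stores polynomially many cells, so it is not a streaming method. The constant $\eta$ comes from a compactness argument, and we do not compute it.
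\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Start at $0$ and activate each rule of Lemma~\ref{l:cover} in turn. After every activation or crossing call, the current point $y$ moves to the returned point. Then repeat the following two steps.
\begin{enumerate}
\item Test whether each rule has expired. If $x$ is its last activation point, the test must say yes when $f(x)-f(y)>T^{\lambda+\delta}$, and no when $f(x)-f(y)<T^{\lambda+\delta}/2$. If some rule has expired, activate it at $y$.
\item If none has expired, choose a rule with $p_{J+1}<\tau(\nu_J,\lambda)$ and $B(y,T^{\nu_J})\subset D$. Call the crossing procedure for its current pair $(x',D)$ at $y$.
\end{enumerate}
The test has price $\lesssim1$. Indeed, it says yes if $\|y-x\|>T^{\lambda+\delta}$, and otherwise estimates $f(x)-f(y)$ by Fact~\ref{f:survey}.

The choice in the second step is always possible. Some rule catches $y$, and it has not expired, so $B(y,T^{\nu_J})\subset D$. Since $y\preceq x'$, Lemma~\ref{l:act} gives $k_y(\nu_J,\lambda)\le p_{J+1}$. By (C1), we must then have $p_{J+1}<\tau(\nu_J,\lambda)$.

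Let $\delta_0>0$ be the least of all the constants $\delta$ and $\delta'$ of the rules. The value $f(y)$ never increases, and it drops by at most $T$ in total. So a rule is activated at most $1+2T^{1-\lambda-\delta}$ times, and there are at most $T^{1-\delta_0}$ crossing calls. By Lemmas~\ref{l:cross} and~\ref{l:act} and a union bound, w.h.p.\ a descent step stops the method after a total price $\lesssim T^{1-\delta_0}$. This is $\tO(\epsilon^{-4+2\delta_0})$ queries.

Finally, run $\mathcal O(\log(e/\beta))$ independent copies, each truncated at this budget. At each output, estimate the gradient to within $\epsilon/4$, using the coordinatewise median of $\mathcal O(\log(e/\beta))$ estimates from Fact~\ref{f:avg}. Return the output with the smallest estimated norm. This proves the theorem with $\eta=\delta_0$.
\end{proof}

Descent steps alone give $\mathfrak e_d\le4$ in every fixed dimension, so we obtain the following.

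\begin{corollary}
For every noise law satisfying Assumptions~\ref{a:up} and~\ref{a:low}, we have $\mathfrak e_d=4$ if $d\ge12$, and $\mathfrak e_d\le4-\eta$ if $d\le11$.
\end{corollary}

\section{Analytical Study}\label{s:an}

In this section we show that no limiting profile escapes all the rules. Let $k:(0,1)^2\to[0,\infty)$ be nondecreasing and right-continuous, with $k(\nu,\theta)\le9\nu$. Put
\[
\pi(\nu)=\max\Big\{7\nu,\ \max_{\nu\le\vartheta\le2\nu}[2\nu-2\vartheta+k(\nu,\vartheta)]\Big\}.
\]
Take real numbers $\nu_j,\theta$ satisfying the inequalities displayed first in Definition~\ref{d:rule}. Set $k_j=k(\nu_j,\theta)$ for $j\le J$, and
\[
k_{J+1}=\max\{k(\nu_J,\lambda),\tau(\nu_J,\lambda)\},\qquad
n_j=k_0-k_j+\tfrac29\sum_{i<j}(k_i-9\nu_{i+1})_+ .
\]
Escaping every rule corresponds to the inequality
\begin{equation}\label{e:T}
\max_{0\le j\le J}\big\{n_j+(\pi(\nu_j)-k_{j+1})_+\big\}\ge\lambda .
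\end{equation}

\begin{lemma}\label{l:prof}
No such $k$ satisfies~\eqref{e:T} for all choices of $J,\nu_j,\theta$.
\end{lemma}

\begin{proof}
Suppose that $k$ does. We choose an extremal scale and show that the profile grows past its own upper limit.

\emph{Step 1: extremal scales.}
With $J=0$, \eqref{e:T} gives $\pi(\lambda)\ge\lambda+\max\{k(\lambda,\lambda),6.3\lambda\}$. In particular $\pi(\nu)>7\nu$. Define
\[
K=\limsup_{\nu\to0}\frac{k(\nu,\nu)}{\nu},\qquad b=\limsup_{\nu\to0}\frac{\pi(\nu)}{\nu}-1,
\]
so that $\max\{K,6.3\}\le b\le8$.

Consider scales tending to zero along which $\pi(\nu)/\nu$ tends to some $a+1$. Since~\eqref{e:T} is homogeneous, we may rescale so that the maximizing $\vartheta$ equals $1$. We pass to a subsequence along which the rescaled scale converges, and call its limit $\nu$. Write $k(\mu)$ for the rescaled $k(\mu,1)$. Up to errors that vanish along the sequence, uniformly in $\mu\in[\nu,1]$,
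\begin{equation}\label{e:base}
k(\nu)=\kappa:=(a-1)\nu+2,\quad k(1)\le K,\quad\pi(\mu)\le(b+1)\mu,\quad k(\mu)\le(b-1)\mu+2 .
\end{equation}
As $\kappa\le9\nu$, we get
\begin{equation}\label{e:nu}
\nu\ge\frac2{10-a},\qquad\frac{18}{10-a}\le\kappa\le K .
\end{equation}
Taking $a=b$ shows that $b\le5+\sqrt7<7.65$. We now fix the sequence, in one of two ways.

\emph{Case I: $K\le7.43$ or $b\ge K+0.07$.} Take $a=b$, and put $t_0=\xi=0$. By~\eqref{e:nu}, $K\le7.55$ and $a\le7.62$.

\emph{Case II: $K>7.43$ and $b<K+0.07$.} Put $K'=K-0.01$, and call a scale $\mu$ \emph{loaded} if $k(\mu,1.15\mu)\ge K'\mu$. Let $a+1$ be the upper limit of $\pi(\mu)/\mu$ over loaded $\mu\to0$, and take a loaded sequence attaining it. Scales that nearly attain $K$ are loaded, so $K\le a\le b$. Put $t_0=K'\nu$ and $\xi=0.051$.

\emph{Step 2: a comparison line.}
Let $\lambda_*=K/a\le1$ and $\Gamma=K-\lambda_*\le a-1$, and define
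\[
P(\mu)=\tfrac12\big(\Gamma+(a+1)\mu\big).
\]
Then $P(\lambda_*)=K$, and $a\mu\le P(\mu)\le\mu+\Gamma$ for $\mu\le\lambda_*$. Let $\lambda_-\le\lambda_*$ solve $P(\lambda_-)=\kappa$. We claim that $\lambda_->\nu$, that $\lambda_->1.15\nu$ in Case II, and that on $[\lambda_-,\lambda_*]$
\begin{align}
\tfrac{a+1}{a-1}\,(P(\lambda)-2)&<\lambda+\max\{t_0,6.3\lambda\},\label{e:A}\\
P(\lambda)+\xi&<2+2\lambda+4.51\nu .\label{e:B}
\end{align}

It suffices to check~\eqref{e:B} at $\lambda_*$. In Case I it follows from $K-2\lambda_*\le a-2$ and $(a-4)(10-a)\le9<9.02$. In Case II we have $\lambda_*>0.99$, and it follows from $K<3.929+9.02/(10-K)$, which holds for $K\ge7.43$.

Inequality~\eqref{e:A} holds at $\lambda_*$ whenever
\begin{equation}\label{e:end}
\frac{a(a+1)}{a-1}<\frac{7.3K}{K-2}.
\end{equation}
The left side increases in $a$ and the right side decreases in $K$. So~\eqref{e:end} holds if $K\le7.55$ and $a\le7.62$, and also if $K,a\le7.6$.

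In Case I, \eqref{e:A} is linear in $\lambda$, so it remains to check it at $\lambda_-$. There it reads $\lambda_->(a+1)\nu/7.3$, which also gives $\lambda_->\nu$. This is equivalent to
\[
4+\nu\big[2(a-1)-(a+1)^2/7.3\big]>\Gamma .
\]
The bracket is positive. By~\eqref{e:nu}, it suffices that, with $x=10-a$,
\[
\Phi(x):=\frac{5.3x-21.7+20.8/x}{7.3}>-\frac{a-1}{a}(a-K).
\]
The function $\Phi$ increases for $x\ge2$, and $\Phi(2.57)>0$. This settles $a\le7.43$. For $a>7.43$ we have $(a-1)/a>0.86$, while $\Phi(x)>-0.3(a-7.43)$ and $\Phi(x)\ge\Phi(2.35)>-0.055$. The first bound settles $K\le7.43$, and the second settles $a-K\ge0.07$.

In Case II, $\lambda_->1.15\nu$ is equivalent to $4+\nu(0.85a-3.15)>\Gamma$. This follows from $1.7a-6.3>6.25\ge(a-5)(10-a)$.

For~\eqref{e:A} in Case II, put $\lambda_1=t_0/6.3\ge K'/(3.15(10-a))$. The right side of~\eqref{e:A} minus its left side decreases before $\lambda_1$ and is linear afterwards. If $\lambda_1<\lambda_*$, then $a<7.6$, so~\eqref{e:end} holds. It thus remains to check~\eqref{e:A} at $\lambda_1$, where it is equivalent to
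\[
4+\lambda_1\Big[13.6-a-\frac{29.2}{a+1}\Big]>K-\frac Ka .
\]
By concavity, the bracket is at least $1.164+0.6(10-a)$ on $[7.43,7.65]$. So it suffices that
\[
4+\frac{K-0.01}{3.15}\Big(0.6+\frac{1.164}{10-a}\Big)-K+\frac Ka>0 .
\]
The left side increases in $a$, so we may take $a=K$. It then decreases in $K$, and it exceeds $0.006$ at $K=7.65$. This proves the claim.

\emph{Step 3: growth.}
Fix a small $\zeta>0$, and then a grid from the base scale $\nu$ to $\lambda_*$ with mesh $m\ll\zeta$. Go far enough along the sequence that all errors in Step 1 are $\mathcal O(m)$. We omit $\mathcal O(m)$ terms below. We show that $k(\mu)\ge P(\mu)+\zeta$ at every grid point. At $\mu=\lambda_*$, this contradicts $k(1)\le K$.

The bound holds at $\nu$, because $\lambda_->\nu$. Let $\lambda$ be the first grid point where it fails. Then $\lambda\ge\lambda_--\mathcal O(\zeta)$, so~\eqref{e:A} and~\eqref{e:B} hold at $\lambda$ with a margin independent of $\zeta$. Apply~\eqref{e:T} with $\theta=1$ and with the grid points from $\lambda$ down to $\nu_J$. We take $\nu_J=\nu$, unless $a\le7$ and $\lambda>1.25\nu$, in which case $\nu_J$ is the grid point nearest to $0.8\lambda$. These choices are allowed by~\eqref{e:nu}.

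Let $\bar\nu$ be the largest $\nu_j$ with $j<J$ and $k_j>9\nu_{j+1}$, or $\bar\nu=\nu$ if there is none. Since $k_j\le9\nu_j$,
\[
n_j\le k_0-k_j+2(\bar\nu-\nu_j)_+ .
\]
By~\eqref{e:base}, either $\bar\nu=\nu$ or $\bar\nu\le\min\{k_0/9,\,2/(10-b)\}$. Together with~\eqref{e:nu}, $k_0\ge\kappa$ and $0.28/2.35^2<0.051$, this gives
\begin{equation}\label{e:bar}
2(\bar\nu-\nu)\le\xi,\qquad\bar\nu\le\frac{k_0-2}{a-1}<0.87 .
\end{equation}
We now check that every term in~\eqref{e:T} is below $\lambda$.

\emph{The terms $n_j$.} If $a\le7$, then $n_j\le P(\lambda)-P(\nu_J)\le0.8\lambda$. If $a>7$, then $n_j\le\lambda+\zeta+\xi-(\kappa-a+1)$. By~\eqref{e:nu}, $\kappa-a+1$ is positive, and it exceeds $0.5$ in Case II.

\emph{The terms $n_j+\pi(\nu_j)-k_{j+1}$ with $j<J$.} We have $k_j\ge k_{j+1}\ge P(\nu_j)+\zeta$. In Case II, every $\nu_j\ge0.87$ is therefore loaded. So in Case I, and in Case II with $\nu_j\ge0.87$, we have $\pi(\nu_j)\le(a+1)\nu_j$, and the term is at most
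\[
P(\lambda)+\zeta-2P(\nu_j)-2\zeta+(a+1)\nu_j=P(\lambda)-\Gamma-\zeta\le\lambda-\zeta .
\]
In Case II with $\nu_j<0.87$, the term is at most $\lambda+\zeta+\Gamma-2\kappa+8.65\cdot0.87$. This is below $\lambda$, since $2\kappa-\Gamma\ge36/(10-a)-a+1>7.57$.

\emph{The term $n_J+\pi(\nu_J)-k_{J+1}$.} If $\nu_J$ was chosen near $0.8\lambda$, this term is at most $(0.8+6.4-6.208)\lambda<\lambda$. Otherwise $\nu_J=\nu$ and $\pi(\nu)=\kappa+2\nu-2$, so the term is at most $k_0+2\bar\nu-2-k_{J+1}$. In Case II the base scale is loaded and $\lambda>1.15\nu$. Hence in both cases
\[
k_{J+1}\ge\min\big\{\max\{t_0,6.3\lambda\},\ \lambda+6.51\nu\big\}.
\]
By~\eqref{e:bar}, $k_0+2\bar\nu-2$ is at most $\frac{a+1}{a-1}(k_0-2)$, and also at most $k_0+2\nu+\xi-2$. So~\eqref{e:A} and~\eqref{e:B} show that the term is below $\lambda$.

This contradicts~\eqref{e:T} and completes the proof.
\end{proof}

\section{Conclusion}\label{s:con}

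For symmetric or unbiased finite-variance noise of finite Fisher information, the exponent four is optimal exactly in dimensions $d\ge12$. In these dimensions, the high-probability guarantees of nonlinear SGD cannot be improved by more than logarithmic factors in $1/\epsilon$. In all lower dimensions, they can be improved by a polynomial factor. We have not determined the value of the optimal exponent for $d\le11$, nor whether a streaming method can beat four in all those dimensions.

\appendix

\section{Useful Facts}

This appendix collects the basic operations of the method, in the normalization of Subsection~\ref{s:up}. Appendix~\ref{s:proofs} then proves the lemmas of Section~\ref{s:main}.

\begin{fact}[Averages]\label{f:avg}
For any $n\le\mathrm{poly}(T)$ points, $\lesssim n$ queries estimate the average of their gradients with error $\lesssim\sqrt{T/n}$, w.h.p.
\end{fact}

\begin{proof}
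Let $m\approx\log^2T$ be odd. Under Assumption~\ref{a:up}(b), take the coordinatewise median of $m$ independent averages. Under (a), take the coordinatewise median of $m$ answers at each point, and then average. Each coordinate of a median's error is symmetric, and w.h.p.\ at most $\sigma$ in absolute value. Its truncation at $\sigma$ has mean zero, so Hoeffding's inequality applies.
\end{proof}

\begin{fact}[Surveys]\label{f:survey}
Let $1\le h\le T$. A difference $f(u)-f(v)$ can be estimated to within $h$ at price $\lesssim\|u-v\|^2/h^2+1/T$.

A growing family of $h$-cells in a box with center $u$ can be \emph{surveyed}, meaning that $f-f(u)$ becomes known to within $h/2$ on each cell. The total price is $\lesssim h^{-2}\sum_R\mathrm{side}(R)^2$, where $R$ runs over the dyadic cubes of the box that contain a cell of the family.
\end{fact}

\begin{proof}
Write the difference as a line integral. A Riemann sum with $n$ nodes has error at most $\|u-v\|^2/n$, and Fact~\ref{f:avg} adds an error $\lesssim\|u-v\|\sqrt{T/n}$. This proves the first claim.

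For the second, estimate to within $h/(8\log_2T)$ the difference between the center of each $R$ and the center of its parent, using $u$ for the top cubes. Also estimate the gradient at each cell center to within $\sqrt h/16$, at price $\lesssim1/h$. Sum along the tree and use smoothness on the cell.
\end{proof}

One more difference, which we call the \emph{link} to $x$, gives $F_x$ to within $h$ on all surveyed cells. A cell is \emph{open} for $x$ if its estimated minimum of $F_x$ is at most $2h$. Cells of $A(x,h)$ are open, and open cells lie in $A(x,4h)$.

\begin{fact}[Clearing]\label{f:clear}
Let $x$ be the current point, and suppose that $F_x$ is known to within $h$ on some $h$-cells. At price $\lesssim h$ we can \emph{clear} them, that is, reach $x'$ with $F_x(x')\le-2h$ and $F_{x'}>2h$ on all these cells. The move consists of at most one jump into an open cell of the family, followed by descent steps. Every point visited is $\preceq x$.
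\end{fact}

\begin{proof}
Let $m$ be the smallest estimated value. Jump to a point attaining it if $m\le-h$. In either case, $F_x\le\min\{0,m+h\}$ at the current point. Now take $5h$ descent steps. On the cells, $F_{x'}\ge F_x-F_x(x')\ge(m-h)-(m-4h)=3h$.
\end{proof}

A \emph{probe} in a dyadic cube $R$ is a random tree rooted at $R$. Each node draws four of its $2^{11}$ dyadic children, uniformly and independently, until the $h$-cells are reached. These are its \emph{leaves}. A probe has $(\mathrm{side}(R)/s)^2$ nodes of side $s$, so surveying all its leaves within $R$ has price $\lesssim\mathrm{side}(R)^2/h^2$. To \emph{probe $R$ at level $\kappa$} is to draw a Poisson number of independent probes, with mean $\mathrm{side}(R)^9\kappa^{-1}\log^4T$.

\begin{fact}[Probes]\label{f:probe}
Let $h\ge4$.
\begin{enumerate}
\item Let $A$ be a union of $h$-cells, and put $m(R)=\cH(A\cap R)/\mathrm{side}(R)^9$. A probe of depth $i$ in $R$ has a leaf in $A$ with probability between $m(R)/(i+1)$ and $m(R)$.
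\item Fix a union $D$ of $h$-cells, and probe adaptively chosen cubes $R_1,R_2,\dots$ of side at most $T$ at level $\kappa$. W.h.p., the following holds at all times and for all $z\preceq0$. If $F_z>2h$ on all leaves lying in $D$, then $\cH(A(z,h)\cap D\cap\bigcup_iR_i)\le\kappa$.
\end{enumerate}
\end{fact}

\begin{proof}
We have $m(R)=\min\{1,2^{-9}\sum m(R')\}$, where the sum is over children. The hitting probabilities satisfy $q(R)=1-(1-u/4)^4$, with $u=2^{-9}\sum q(R')$. Hence $u/(1+u)\le q(R)\le\min\{1,u\}$, and the first claim follows by induction.

For a fixed $A$, the first claim shows that
\[
\mathbf 1\{\text{no leaf in }A\text{ so far}\}\,\exp\Big(\kappa^{-1}\log^2T\sum_i\cH(A\cap R_i)\Big)
\]
is a supermartingale. So w.h.p.\ $A$ contains a leaf whenever $\sum_i\cH(A\cap R_i)>\kappa$. Rounding $z$ to a lattice point $\bar z$ gives a set $\{f+\|\cdot-\bar z\|\le l\}$, with $l$ an integer, that lies between $\{F_z\le h\}$ and $\{F_z\le2h\}$. Only polynomially many such sets occur. For each, let $A$ consist of the cells of $D$ that meet it, and take a union bound.
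\end{proof}

A \emph{search} of a box $Q$ from $x$, at level $\kappa$ and accuracy $h$, links $Q$ to $x$ and probes its $3^{11}$ cubes at level $\kappa$. Let $\rho$ be their side, with $h\le\rho^2\le T$. Each probe is examined separately, in stages $H=\rho^2,\rho^2/4,\dots,h$. Stage $H$ surveys, at accuracy $H$, those $H$-cells of the probe whose ancestors were all found open. The leaves found open are the \emph{hits}. Every leaf in $A(x,h)$ is a hit.

\begin{fact}[Searches]\label{f:search}
Apart from the link, the price of a search is a Poisson sum of independent terms, each $\lesssim\rho^2/h^2$. Its mean is
\[
\lesssim\kappa^{-1}\Big(\rho^7+\max_{h\le H\le\rho^2}(\rho/H)^2\,\cH(A(x,16H)\cap Q)\Big).
\]
For $\sqrt h\le s\le\rho$, the expected number of dyadic cubes of side $s$ containing a hit is $\lesssim(M+M^{11/9}s^{-2})/\kappa$, where $M=\cH(A(x,4h)\cap Q)$. Both bounds hold up to an additive $T^{-\omega(1)}$, which accounts for failed surveys.
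\end{fact}

\begin{proof}
Split the cubes of side greater than $s$ in an optimal cover of $A$ into cubes of side $s$. This gives
\begin{equation}\label{e:split}
\sum_{\mathrm{side}(R)=s}\cH(A\cap R)\le\cH(A)+\cH(A)^{11/9}s^{-2}.
\end{equation}
With Fact~\ref{f:probe}(1), this proves the bound on hits.

The first stage has price $\lesssim\rho^{-2}$ per probe. At a later stage $H$, up to a constant factor, we pay $s^2/H^2$ only for nodes of side $s$ that contain an open $4H$-cell. Such a cell lies in $A=A(x,16H)\cap Q$. By Fact~\ref{f:probe}(1), the expected number of these nodes located at a cube $R$ is $\lesssim\cH(A\cap R)/\kappa$. Now use~\eqref{e:split} and $\cH(A)\le C\rho^9$, and sum over $s$ and $H$.
\end{proof}

\section{Missing Proofs}\label{s:proofs}

\subsection{The Hard Cost}

\begin{proof}[Proof of Lemma~\ref{l:hard}]
Let $H_n=T$ and $H_{k-1}=H_k^{0.8}$. Choose $n$ so that $H_*\le H_0<H_*^{1.25}$, for a large absolute constant $H_*$. Put $R_k=H_k^{0.83}$ and $\Lambda_k=H_k^{0.999}$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A \emph{move} of duration $\Lambda$ from $u$ to $u'$ is the curve $u+\psi(\cdot/\Lambda)(u'-u)$.

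\emph{Step 1: the path.}
We define a tree and a random path $\gamma:\R\to\R^{11}$. A node $v$ of level $k$ has:
\begin{itemize}
\item an interval $I_v=[s_v,s_v+H_k]$ and a center $c_v=\gamma(s_v)$;
\item an exit $e_v$, uniform in the cube $c_v+[-R_k/10,R_k/10]^{11}$.
\end{itemize}
The root $o$ has level $n$, interval $[0,T]$ and center $0$. The parent of $v$ is denoted by $v^+$. The interval $I_v$ has three parts.
\begin{enumerate}
\item In the \emph{opening}, of duration $R_k$, the path rests at $c_v$.
\item Next come $M_k=\lfloor(H_k-3R_k)/(H_{k-1}+\Lambda_{k-1})\rfloor$ \emph{slots}, with $M_0=0$. Let $u_1=c_v,u_2,\dots$ be a random walk with steps uniform in $[-\Lambda_{k-1},\Lambda_{k-1}]^{11}$, folded into the above cube by reflections. Slot $i$ consists of a child with center $u_i$, followed by a move of duration $\Lambda_{k-1}$ from the child's exit to $u_{i+1}$.
\item In the \emph{tail}, the path makes a move of duration $R_k$ to $e_v$ and rests there. The last $R_k$ time units are the \emph{closing}.
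\end{enumerate}
All steps and offsets $e_v-c_v$ are independent. We extend $\gamma$ by constants outside $[0,T]$, and put $e=e_o$.

By induction, $\|\gamma-c_v\|\le R_k/2$ on $I_v$. Also $\|\gamma'\|\le C$. Since $M_k\ge(H_k/H_{k-1})(1-CH_{k-1}^{-0.001})$, the number $N$ of leaves is at least $T/C$.

\emph{Step 2: the cost.}
Let $\varphi(u)=u-\frac12(u-\frac12)_+^2$ for $u\le\frac32$, and $\varphi(u)=1$ for $u\ge\frac32$. The smoothed minimum $S(a,q)=a\varphi(q/a)$ equals $q$ for $q\le a/2$, and equals $a$ for $q\ge3a/2$. Its partial derivatives are nonnegative, with sum in $[\frac78,1]$. Its second derivatives are $\mathcal O(1/a)$.

Put $B_v(s)=1+4(s-s_v)$ for $v\ne o$. Let $B_o$ be smooth with $B_o(-1)=1$, $0\le B_o'\le4$ and $|B_o''|\le C$, where $B_o'=4$ on $[0,T+2]$ and $B_o'=0$ outside $[-1,T+3]$. Define
\[
q=\|y-\gamma(s)\|^2,\qquad g_v=S(B_v,q),\qquad E_v=B_v-g_v,\qquad D_v=g_{v^+}-g_v\in[0,q].
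\]
For $v\ne o$ and $s\in I_v$, define
\[
\rho_v=\tfrac14+(R_k-\tfrac14)\,\psi\Big(\frac{s-s_v}{R_k}\Big),\quad
\vartheta_v=\psi\Big(\frac{s_v+H_k-s}{R_k}\Big),\quad
\chi_v=\vartheta_v\,\psi\Big(2-\frac{\|y-c_v\|}{\rho_v}\Big).
\]
Put $\chi_v=0$ for $s\notin I_v$, and $\vartheta_o=1$. Near $s=s_v$ we have $q<\frac12$ on the support of $\chi_v$, so $\chi_vD_v$ vanishes there. For a small absolute constant $c_1>0$, set
\[
W=g_o-\sum_{v\ne o}\chi_vD_v,\qquad f_0=-s+(s-T)_+^2+W,\qquad f=f_0+c_1\sqrt{1+\|y\|^2}.
\]

We use two descriptions of $W$. First, the cutoffs of the ancestors of $v$ equal one near the support of $\chi_v$. So near every point, either $W=g_o$ or, for a single node $v$,
\begin{equation}\label{e:loc}
W=(1-\chi_v)g_{v^+}+\chi_vg_v .
\end{equation}
In particular $W\ge0$, which gives $f(0)-\inf f\le2T$.

Second, let $W_v^\circ=B_o-\sum_u\chi_u(B_{u^+}-B_u)$, where $u\ne o$ runs over $v$ and its ancestors. Since $\sqrt{H_{k+1}}\ll R_k$, after the opening of a node $u$ we have $\chi_u=\vartheta_u$ on the supports of $E_u$ and $E_{u^+}$. Telescoping gives, for $s\in I_v$ after the opening,
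\begin{equation}\label{e:tel}
W=W_v^\circ-\vartheta_vE_v-(1-\vartheta_v)E_{v^+}-\sum_{u\text{ strictly below }v}\chi_uD_u .
\end{equation}
For $v=o$, this holds for all $s$.

\emph{Step 3: smoothness.}
While $\gamma$ rests, each $g_v$ has a bounded Hessian, and $\|\nabla g_v\|\le C\sqrt q$. On the support of $\chi_v$ we have $q\le9\rho_v^2$, $\|\nabla\chi_v\|\le C/\rho_v$ and $\|\nabla^2\chi_v\|\le C/\rho_v^2$. So~\eqref{e:loc} has a bounded Hessian.

During a move that belongs to a node $v$ of level $k$, \eqref{e:tel} reads $W=W_v^\circ-E_v$. The first term has a bounded Hessian because $\sum_iH_{i+1}/R_i^2\le C$. So does the second, because $\|\gamma''\|\le C/\sqrt{H_k}$, while $q\le CH_k$ on its support. As $f$ is continuously differentiable, $\nabla f$ is $C$-Lipschitz.

\emph{Step 4: stationary points.}
Let $0\le s\le T+2$, and put $\varrho=\|\nabla_yW\|$. By~\eqref{e:loc},
\[
\nabla W=4\alpha\nabla s+\alpha'\nabla q-D_v\nabla\chi_v,\qquad\alpha,\alpha'\ge0,\quad\alpha+\alpha'\ge\tfrac78,
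\]
where the last term is absent if $W=g_o$. The $y$-part of the second term is $2\alpha'(y-\gamma)$. The $y$-part of the third is a nonnegative multiple of $y-c_v$, and it vanishes unless $\|y-c_v\|\ge\rho_v\ge\|\gamma-c_v\|$. These two vectors thus have a nonnegative inner product, so each has norm at most $\varrho$.

Since $\|\gamma'\|,\rho_v'\le C$ and $\vartheta_v'\le0$, it follows that $\partial_sW\ge4\alpha-C\varrho$. There are two cases.
\begin{itemize}
\item If $q>\frac12$, then $\alpha'\le\varrho$, so $\partial_sf_0\ge\frac52-C\varrho$.
\item If $q\le\frac12$ and $s\le T$, then $\nabla W=\nabla q$, so $\partial_sf_0\le-1+C\varrho$.
\end{itemize}
For $s\ge T+2$ we have $\partial_sf_0\ge3$. Hence, for small $c_1$, we get $\|\nabla f_0\|\ge2c_1$ and $\|\nabla f\|\ge c_1$ whenever $s\ge0$ and $\|y-e\|>1$.

For $s\le0$, either $q\le\frac12$ and $\partial_sf=-1$, or $\|\nabla_yf\|\ge c_1/2$. This proves the first claim.

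\emph{Step 5: the cuts.}
For a leaf $j$, let $\cG_j$ be generated by the steps and offsets used before time $s_j$. The second claim is then clear. For $s\le s_j$, put $G_j=\nabla f$. For $s>s_j$, let $v$ be the lowest proper ancestor of $j$ with $s\in I_v$, or $v=o$ if $s>T$. Let $G_j$ be the gradient of the formula for $f$, with $W_v^\circ$ in place of $W$. This field is $\cG_j$-measurable, and~\eqref{e:tel} describes its error.

Let $v$ have level $k$, and write $H=H_k$. At fixed $s$,
\begin{equation}\label{e:energy}
\int\|\nabla E_v\|^2dy\le CH^{6.5},\qquad\int\Big\|\nabla\sum_{u\text{ strictly below }v}\chi_uD_u\Big\|^2dy\le CH^{7.976}.
\end{equation}
Indeed, $\|\nabla E_v\|\le C\sqrt H$, and it is supported in a ball of radius $C\sqrt H$. For $u$ of level $i$, we have $\nabla D_u=\nabla E_u-\nabla E_{u^+}$ and $\|D_u\nabla\chi_u\|\le CH_{i+1}/\rho_u$. The term of $u$ therefore has squared $L^2$ norm at most $CH_{i+1}^2R_i^9=CH_{i+1}^{7.976}$, and the highest level dominates the sum.

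If a field is translated by an independent vector with density at most $p_0$, its expected squared norm at any point is at most $p_0$ times its squared $L^2$ norm. We now fix $(s,y)$ and $v$, and sum the resulting bounds $\phi_j$ over the leaves that use $v$.

(a) \emph{$s\in I_j$.} This concerns one leaf, with $k=1$. The error is at most $C$.

(b) \emph{$s$ lies $i\ge0$ slots after the slot containing $j$, and (a) does not apply.} Suppose first that $s$ is in the move of that slot, and condition on the walk up to the slot's center. Then $\gamma(s)$ is a convex combination of two independent vectors with densities at most $CR_{k-1}^{-11}$, so its density obeys a bound of the same order. The pointwise bound on $\nabla E_v$ gives an expected squared error of at most $CH^{6.5-7.304}$.

Suppose next that $s$ is in the child, so that $i\ge1$. Condition on the walk up to the previous center. The error field is translated by the child's center, whose density is at most $C\Lambda_{k-1}^{-11}$. By~\eqref{e:energy}, we get $CH^{7.976-8.7912}$.

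In both cases, the error vanishes unless the last center conditioned on is within $C\Lambda_{k-1}$ of $y$. Each coordinate of a sum of $l$ steps has a unimodal density bounded by $C/(\Lambda_{k-1}\sqrt l)$. After folding, the bound becomes $C/(\Lambda_{k-1}\sqrt l)+C/R_k$. So we may take
\[
\phi_j=CH^{-0.804}\big((i+1)^{-5.5}+H^{-0.33}\big).
\]
There are at most $H^{0.2}$ slots, with at most $H^{0.8}$ leaves each. The sum is at most $CH^{-0.004}$.

(c) \emph{$s$ is after the last slot, and $\vartheta_v=1$ near $s$.} The density of $\gamma(s)$ is at most $C\Lambda_{k-1}^{-11}$, and $v$ has at most $H$ leaves. The sum is at most $CH^{7.5-8.7912}$.

(d) \emph{$s$ is in the closing of $v\ne o$.} The error field is translated by $e_v$ and has squared $L^2$ norm at most $CH_{k+1}^{6.5}$. The sum is at most $CH_kH_{k+1}^{6.5}R_k^{-11}=CH_{k+1}^{-0.004}$.

For a given $s$, at most one node $v$ occurs at each level. Hence $\sum_j\phi_j\le C+C\sum_kH_k^{-0.004}\le C$.
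\end{proof}

\subsection{Crossing a Region of Small Content}

We first show how to enclose the low set without surveying its interior.

\begin{lemma}\label{l:enc}
Let $D$ be a union of $h$-cells in a box with cubes of side $r$. Let $x$ lie in this box, with $\cH(A(x,4h)\cap D)\le\kappa\le r^9$. Suppose that points $z\preceq x$ of $D$, called seeds, arrive one at a time. We can maintain a growing family of dyadic cubes, called full, such that after each seed:
\begin{enumerate}
\item at most $\kappa/s^9$ full cubes have side $s$;
\item the union $U$ of the cells of $D$ inside full cubes contains the seeds;
\item every cell of $D$ touching the boundary of a full cube is surveyed, and lies in $U$ if it is open for $x$.
\end{enumerate}
In particular, every point $\preceq x$ of $\partial U$ lies on $\partial D$. The price for $N\ge1$ seeds is
\[
\lesssim\kappa^{10/9}h^{-6}+r^{1.1}\kappa^{0.9}h^{-5.6}+Nr^2h^{-2}.
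\]
\end{lemma}

\begin{proof}
Put $w=\sqrt h$. We maintain a set of \emph{selected} cells. A dyadic cube of side $s\ge w$ is full if it contains $(s/w)^9$ selected cells.

When a seed arrives, take a cell of $D$ containing it, and select this cell unless it lies in a full cube. Then repeat the following. Survey all cells of $D$ that touch the boundary of a full cube, and select one of them that is open and lies in no full cube. Stop when there is none. This gives the second and third claims.

A cube of side $s$ never contains more than $(s/w)^9$ selected cells, and all selected cells lie in $A(x,4h)\cap D$. So there are at most $\kappa/w^9$ of them, which gives the first claim.

For the price, we count the dyadic cubes $Q$ of side $\rho\ge w$ that contain a surveyed cell. First consider those within sup-distance $10\rho$ of a seed, or of the boundary of a full cube of side at least $\rho$. By the first claim, their number is $\lesssim N+\kappa^{10/9}\rho^{-10}$.

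Any other $Q$ touches a full cube of side less than $\rho$. The earliest selected cell of that cube either contains a seed, or touches a cube that was already full. Iterating, we get a chain of distinct touching full cubes that ends at a seed. This chain travels a distance of at least $\rho$ before it meets a seed or a large full cube. So the sides of the small full cubes within distance $10\rho$ of $Q$ sum to at least $\rho$.

The sides of all full cubes sum to at most $2\kappa/w^8$. The number of the remaining $Q$ is therefore
\[
\lesssim\min\{\kappa/(w^8\rho),(r/\rho)^{11}\}\le(\kappa/w^8)^{0.9}r^{1.1}\rho^{-2}.
\]
Fact~\ref{f:survey} completes the proof.
\end{proof}

Call a number $K$ \emph{admissible} if, for every $\lambda\in(0,\frac14)$, there are $\delta>0$ and a procedure with the following property. Put $h=T^\lambda$. The input is a union $D$ of $h$-cells and a point $x\in D$, with $x\preceq0$ and $\cH(A(x,4h)\cap D)\le T^{K\lambda}$. At price $\lesssim h$, the procedure reaches a point $x'\preceq x$ of $D$ such that $x'\in\partial D$ or $f(x')\le f(x)-T^{\lambda+\delta}$.

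\begin{lemma}\label{l:base}
The number $6.11$ is admissible.
\end{lemma}

\begin{proof}
Put $r=T^{\lambda+\delta}$. Any point $\preceq x$ on $\partial B(x,r)$ has value at most $f(x)-r$, so we may replace $D$ by $D\cap B(x,r)$. We stop as soon as the current point meets $\partial D$, even in the middle of a descent step.

Apply Lemma~\ref{l:enc} with the single seed $x$. Its price is $\lesssim h^{0.79}+h^{0.999}T^{2\delta}$, which is $\lesssim h$ for small $\delta$. Clear all surveyed cells. If we have not stopped, the current point lies in $U$, hence in a full cube $R$. Moreover, no later point can lie in a cell of $D$ touching $\partial R$.

Now survey and clear the cells of $D\cap R$ that touch the boundary of a child of $R$. Since $\mathrm{side}(R)^9\le h^{6.11}$, this has price $\lesssim h$. The current point stays in $R$. Replace $R$ by a child containing it, and repeat. After $\mathcal O(\log T)$ rounds, $R$ would be a cleared cell containing the current point, which is impossible. So the procedure has stopped by then.
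\end{proof}

The next lemma combines enclosures at a coarse accuracy with probes at a finer one.

\begin{lemma}\label{l:local}
Let $K\in[6,6.3]$ be admissible, let $\lambda<\frac14$ and $\lambda/2\le\nu\le0.84\lambda$, and suppose that
\begin{equation}\label{e:four}
t<\min\Big\{6.3\lambda,\ \frac{65\lambda-10\nu}9,\ \frac9{11}\big(\lambda+(K+2)\nu\big),\ \lambda+\Big(K+\frac29\Big)\nu\Big\}.
\end{equation}
Then the following holds for all small $\delta>0$. Let $D$ be a union of $T^\lambda$-cells with $\cH(A(x,4T^\lambda)\cap D)\le T^t$. There is a procedure that can be called at points $z\in D$ lying below $x$ and below its earlier outputs. Each call returns $z'\preceq z$ in $D$, with $z'\in\partial D$ or $f(z')\le f(z)-T^{\nu+\delta}$. The first $N$ calls have price $\lesssim T^\lambda+NT^\nu$.
\end{lemma}

\begin{proof}
Put $H=T^\lambda$, $h=T^\nu$, $r=T^{\nu+\delta}$, $\kappa=T^t$ and $\kappa_0=T^{K\nu}$. The minimum in~\eqref{e:four} lies strictly between $K\nu$ and $9\nu$. So, increasing $t$ if needed, we may assume $\kappa_0\le\kappa\le r^9$.

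For each visited box $B=B(z,r)$, we keep one enclosure from Lemma~\ref{l:enc}. It is built in $B\cap D$ at accuracy $H$, with the first call point in $B$ playing the role of $x$. A call at $z$ does the following.
\begin{enumerate}
\item Add $z$ as a seed, and let $U$ be the resulting region.
\item Probe each new full cube at level $\kappa_0$, down to the $4h$-cells. Survey the leaves that lie in $B\cap D$.
\item Clear all leaves surveyed so far for $B$, stopping if $\partial U$ is met.
\item If it was not met, run the admissible procedure in $U$ at accuracy $h$.
\end{enumerate}
The hypothesis of the last step holds by Fact~\ref{f:probe}(2). The call thus gains $T^{\nu+\delta}$ or ends on $\partial U$. In the second case it ends on $\partial B$ or $\partial D$, by Lemma~\ref{l:enc}. Ending on $\partial B$ also gains $T^{\nu+\delta}$.

It remains to bound the price. Let $\kappa_B=\cH(A(x,4H)\cap D\cap B)$. The cubes of an optimal cover have side at most $r$, so $\sum_B\kappa_B\le C\kappa$. At most $N$ boxes are visited. By H\"older's inequality, the enclosures have total price
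\[
\lesssim\kappa^{10/9}H^{-6}+N^{0.1}r^{1.1}\kappa^{0.9}H^{-5.6}+N .
\]

W.h.p.\ there are $M\lesssim\kappa/\kappa_0$ probes, each in a cube of side at most $\kappa^{1/9}$. Their roots have $\lesssim\min\{M,N(r/\rho)^{11}\}\le M^{9/11}N^{2/11}(r/\rho)^2$ ancestors of side $\rho$. Surveying the leaves therefore has price
\[
\lesssim\kappa^{11/9}\kappa_0^{-1}h^{-2}+(\kappa/\kappa_0)^{9/11}N^{2/11}r^2h^{-2}.
\]

The links and the last two steps add $\lesssim Nh$. At $N=T^{\lambda-\nu}$, the four inequalities in~\eqref{e:four} say, in order, that the four terms involving $\kappa$ are at most $T^\lambda$ for small $\delta$. Each of these terms is nondecreasing and sublinear in $N$, which gives the bound for all $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cross}]
Apply Lemma~\ref{l:local} with $K=6.11$ and with $0.836\lambda$ in place of $\nu$. The minimum in~\eqref{e:four} then exceeds $6.293\lambda$. Making $\lceil T^{0.164\lambda}\rceil$ consecutive calls, and stopping if $\partial D$ is reached, shows that $6.29$ is admissible.

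Now take $K=6.29$ and $\nu'=\min\{\nu,0.82\lambda\}\ge\frac23\lambda$. With $\nu'$ in place of $\nu$, the second term in~\eqref{e:four} exceeds $6.3\lambda$. The last two terms are at least $\lambda+6.51\nu'$, which is at least $\tau(\nu,\lambda)$. So~\eqref{e:four} holds, and it still holds after a slight decrease of $\nu'$.

Choose a small $\delta'>0$ with $\nu'+\delta'\le\nu$. A call at $z$ with $B(z,T^\nu)\subset D$ then gains at least $T^{\nu'+\delta'}$, even if it ends on $\partial D$. Hence $N\le GT^{-\nu'-\delta'}$, and the claim follows.
\end{proof}

\subsection{Rules}

\begin{proof}[Proof of Lemma~\ref{l:act}]
We build boxes called \emph{containers}. The only container of level $0$ is $B(x,4T^{\lambda+\delta})$.

For $j<J$, search each container of level $j$ independently $\lceil\log^2T\rceil$ times, at level $T^{p_{j+1}}$ and accuracy $T^\theta$. Abandon a search if its price exceeds $T^{c_j}$, or if more than $T^{e_j}$ dyadic cubes of side $T^{\nu_{j+1}}$ contain hits. In a completed search, each such cube, with center $u$, yields the container $B(u,4T^{\nu_{j+1}})$ of level $j+1$.

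In each container of level $J$, run a pilot search at level $T^{p_{J+1}}$ and accuracy $4T^\lambda$. Abandon it if its price exceeds $T^{c_J}$. Let $D$ be the union of the containers whose pilot completes. Search these again, with fresh probes, the same link and no cap. Finally, clear the hits of these searches, and call the resulting point $x'$.

\emph{Price.} There are $\lesssim T^{e_0+\dots+e_{j-1}}$ containers of level $j$. Each link and each single probe has price $\lesssim T^{2\delta}$. By Bernstein's inequality, the price of a search is w.h.p.\ within a factor two of its mean, up to an additive term $\lesssim T^{2\delta}$. So after a completed pilot, the fresh search has price $\lesssim T^{c_J}$. The total price is $\lesssim T^\lambda$.

\emph{First claim.} Put $h=4T^\lambda$. By Fact~\ref{f:clear}, $\{F_{x'}\le2h\}\subset\{F_x\le0\}$. A fresh leaf meeting this set would be a hit, and all hits were cleared. So there is no such leaf, and Fact~\ref{f:probe}(2) gives the claim.

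\emph{Second claim.} Let $y$ be as stated. Then $\|y-x\|\le T^{\lambda+\delta}$ and $F_y(x)\le2T^{\lambda+\delta}$. Hence, for all $H\ge T^\lambda$,
\[
A(y,H)\subset A(x,H)\subset A(x,16H)\subset A(y,HT^{2\delta}).
\]
We show by induction on $j$ that some container $Q$ of level $j$ satisfies $B(y,T^{\nu_j})\subset Q\subset B(y,T^{\nu_j+2\delta})$. This is clear for $j=0$.

Given such a $Q$, Fact~\ref{f:search} and (C2) bound the expected price of a search by $\lesssim T^{c_j-\delta}+T^{2\delta}$. Here the stages with $H>T^{2\nu_j}$ contribute $\lesssim T^{7\nu_j+11\delta-p_{j+1}}$. For $j<J$, (C3) bounds the expected number of cubes with hits by $\lesssim T^{e_j-\delta}$. So each search completes with probability $1-o(1)$.

By (C1) and Fact~\ref{f:probe}(1), each search w.h.p.\ has a leaf in $A(x,T^\theta)\cap B(y,T^{\nu_{j+1}})$. Thus w.h.p.\ one of the repetitions yields the next container. At level $J$, the pilot completes w.h.p.\ by the concentration above. All these events depend on $y$ only through polynomially many boxes, so they hold for all $y$ at once.
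\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cover}]
Enumerate the rules. If the claim fails, there are $T_n\to\infty$, costs $f_n$ and points $y_n$ such that none of the first $n$ rules catches $y_n$. The profiles $k_{y_n}$ are nondecreasing, with values in $[0,9\nu+o(1)]$. Pass to a subsequence along which they converge at all rational points, and define
\[
k(\nu,\theta)=\inf\big\{\lim_nk_{y_n}(\nu',\theta'):\ \nu'>\nu,\ \theta'>\theta\text{ rational}\big\}.
\]
This function is nondecreasing and right-continuous, and $k(\nu,\theta)\le9\nu$. By Lemma~\ref{l:prof}, \eqref{e:T} fails for some $J,\nu_j,\theta$.

Fix a small $\varepsilon>0$. Choose rationals $\nu_j'>\nu_j$ and $\theta'>\theta$, very close to these values and satisfying the same inequalities. Choose a very small rational $\delta>0$. For large $n$, we then have
\[
k_{y_n}(\nu_j',\theta')>k_j-\varepsilon,\qquad k_{y_n}(\nu_J',\nu_0')>k(\nu_J,\lambda)-\varepsilon,\qquad\bar k_j<k_j+\varepsilon,
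\]
where the last bound uses right-continuity. Applying right-continuity on a finite $\varepsilon$-net of values of $\vartheta$, and using monotonicity between them, also gives $\pi_{y_n}(\nu_j')\le\pi(\nu_j)+\mathcal O(\varepsilon)$.

So (C1)--(C3) hold for all large $n$, with fixed rational parameters of the form
\begin{gather*}
p_j=k_j-\mathcal O(\varepsilon),\qquad c_j=(\pi(\nu_j)-k_{j+1})_++\mathcal O(\varepsilon),\\
e_j=k_j-k_{j+1}+\tfrac29(k_j-9\nu_{j+1})_++\mathcal O(\varepsilon).
\end{gather*}
Since~\eqref{e:T} fails, we have $e_0+\dots+e_{j-1}+c_j<\lambda$ for all $j$ when $\varepsilon$ is small. These parameters thus form a rule that catches $y_n$ for all large $n$, which is a contradiction.
\end{proof}

\end{document}
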